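# Asynchronous Stochastic Optimization with Arbitrary Per-Parameter Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic optimization in which every parameter, or shard of parameters, is read with its own delay. The delays are fixed by an oblivious adversary, and each gradient is evaluated at a mixture of past iterates. Assuming only that every shard has *average* delay at most $\tau\ge1$, we determine the optimal dimension-free number of steps up to constant factors. For gradient variance $\sigma^2$, it is $\Theta(\sigma^2/\epsilon^4+\tau/\epsilon^4)$ for finding an $\epsilon$-stationary point of a smooth function, and $\Theta(\sigma^2/\epsilon^2+\tau/\epsilon^{4/3})$ for smooth convex minimization. When all parameters share one delay, the known delay terms are $\tau/\epsilon^2$ and $\tau/\sqrt\epsilon$. For non-convex objectives and shards of large dimension, we also characterize the best $T$-step error on *every individual array of delays*, up to a factor $O(\sqrt{\log T})$. A batched form of Picky SGD attains this error, even in comparison with algorithms that know all delays in advance.

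## 1 Introduction

Stochastic gradient descent (SGD) alternates between evaluating a gradient and updating the model. When many workers share this task asynchronously, the model keeps changing while gradients are being computed. The usual abstraction is that the gradient received at step $t$ was evaluated at an earlier iterate $x_{t-d_t}$.

This abstraction is now well understood. Stich and Karimireddy (2020) showed that the maximal delay enters only a lower-order term of the convergence rate. Cohen, Daniely, Drori, Koren and Schain (2021) replaced the maximum by the average delay $\tau$. Their algorithm, Picky SGD, uses a gradient only if it was evaluated close to the current iterate, and it reaches an $\epsilon$-stationary point within
$$
O\Big(\frac{\sigma^2}{\epsilon^4}+\frac{\tau}{\epsilon^2}\Big) \tag{1}
$$
steps. For convex objectives they obtained $O(\sigma^2/\epsilon^2+\tau/\epsilon)$. Attia, Gaash and Koren (2024) later improved the convex delay term to $\tau/\sqrt\epsilon$ and replaced the average by any quantile.

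All of these results assume *atomic* reads, in which a worker sees one complete past iterate. This fails when the model sits in lock-free shared memory or is split among several servers. A worker then sees different parameters at different ages, and the point it assembles may never have been an iterate. Cohen et al. explicitly set this case aside.

One can assign to each read the delay of its oldest parameter, but this loses the robustness expressed by (1). In a large model, every read may contain one very old parameter even though each parameter is almost always fresh. We therefore ask what can be achieved when *each parameter separately* has a small average delay.

### 1.1 Contribution

We answer this question with matching upper and lower bounds, for oblivious delays and $\tau\ge1$. The table suppresses the smoothness constant and the initial gap or distance.

| Objective | One common delay (known upper bounds) | Per-parameter delays (this paper) |
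|---|---|---|
| smooth, non-convex | $O(\sigma^2/\epsilon^4+\tau/\epsilon^2)$ | $\Theta(\sigma^2/\epsilon^4+\tau/\epsilon^4)$ |
| smooth, convex | $O(\sigma^2/\epsilon^2+\tau/\epsilon^{1/2})$ | $\Theta(\sigma^2/\epsilon^2+\tau/\epsilon^{4/3})$ |

The upper bounds hold in every dimension. The lower bounds hold in sufficiently high dimension and apply to all randomized algorithms.

In the non-convex case (Theorem 1), a small average delay still gives a dimension-free rate, but the delay term is no longer of lower order. We find the exact dependence on the number of shards and on the $p$-th empirical moment of the delays, for every $p\ge1$. No finite moment restores (1) in general. For delays that are independent over time, a common tail bound with a finite second moment does restore it (Proposition 3).

Our second result concerns individual delay arrays (Theorem 2). We define a notion of depth that determines the minimax non-convex error of every array up to a factor $O(\sqrt{\log T})$, provided the shards have large dimension. A batched form of Picky SGD attains this error, with parameters that depend on the target accuracy and not on the delays. The distance test is thus nearly optimal on every array, whereas discarding reads by the age of their oldest parameter can stop progress altogether.

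In the convex case (Theorem 9), the optimal error after $T$ steps has delay term $(\tau/T)^{3/4}$. So even the unaccelerated rate $\tau/T$ is out of reach for algorithms that do not know future delays. Our optimal algorithm uses an intermediate amount of momentum, with a correction based on the running extremes of each coordinate.

### 1.2 Additional related work

Per-parameter delays go back to the model of Bertsekas and Tsitsiklis (1989). Related models of inconsistent reads have been studied extensively since Hogwild! (Niu et al., 2011), for example by Lian et al. (2015), Mania et al. (2017) and Leblond et al. (2018). Those analyses assume a uniform delay bound. Sun et al. (2017) allow unbounded delays but measure a read by its oldest coordinate. We are not aware of earlier minimax rates in terms of per-parameter average delays.

For atomic reads, Mishchenko et al. (2022) and Koloskova et al. (2022) give bounds in terms of the number of workers. Tyurin and Richtárik (2023) and Tyurin (2024) prove optimal time complexities, the latter for arbitrary worker speeds. Tyurin's result is the closest predecessor of Theorem 2. More recent work treats data-dependent delays (Dahan et al., 2026) and clipping (Erickson and Johansson, 2026).

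Several of our tools are borrowed.

- Algorithm 1 combines the distance test of Cohen et al. with asynchronous batching (Tyurin and Richtárik, 2023; Attia et al., 2024) and normalized steps (see Cutkosky and Mehta, 2020).
- The interpolation in Algorithm 2 is that of the intermediate gradient method of Devolder et al. (2013); see also Defazio et al. (2024). Its running-extremes correction adapts the pathwise proof of Doob's inequality by Acciaio et al. (2013).
- Our lower bounds use randomly rotated chains (Carmon et al., 2020), oracles that are rarely informative (Arjevani et al., 2023), and smoothed maxima of linear functions (Guzmán and Nemirovski, 2015).

The new ingredients in the lower bounds are two mechanisms by which a small stale part of a read makes the whole gradient uninformative.

## 2 Setup and Basic Definitions

### 2.1 Smooth stochastic optimization

A point $x=(x^1,\dots,x^n)$ consists of $n$ *shards* $x^i\in\mathbb R^m$. When $m=1$, every parameter is a shard. Norms are Euclidean, and $c,C$ denote positive universal constants whose values may change between occurrences.

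The objective $f$ is $\beta$-smooth, meaning that $\nabla f$ is $\beta$-Lipschitz. An oracle returns unbiased gradient estimates with $\mathbb E\|g(x)-\nabla f(x)\|^2\le\sigma^2$, using fresh randomness in each call. Algorithms start at $x_1=0$ and return a point $x_{\rm out}$. We consider two classes of instances.

- In a *non-convex instance*, $f\ge0$ and $f(0)\le F$. The error is $\mathbb E\|\nabla f(x_{\rm out})\|$.
- In a *convex instance*, $f$ is convex and has a minimizer $x_\star$ with $\|x_\star\|\le D$. The error is $\mathbb Ef(x_{\rm out})-f(x_\star)$.

### 2.2 Per-parameter delay model

A *delay array* consists of integers $0\le d_t^i<t$, for $t\le T$ and $i\le n$. At step $t$ the algorithm receives the *read*
$$
\hat x_t=\big(x^1_{t-d_t^1},\dots,x^n_{t-d_t^n}\big)
$$
and a stochastic gradient $g_t$ at $\hat x_t$. It then chooses $x_{t+1}$ arbitrarily. For $p\ge1$ let
$$
\tau_p=\max_{i\le n}\Big(\frac1T\sum_{t=1}^T(d_t^i)^p\Big)^{1/p}.
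$$
Thus $\tau_1$ is the largest average delay of a shard. We make three remarks.

- The array is fixed before the run and may depend on $f$. The case $n=1$ is the model of Cohen et al.
- Our lower bounds also let the algorithm observe the delays of each step. The non-convex lower bounds let it know the whole array in advance.
- Suppose $n\ge T$, $d_t^t=t-1$, and all other delays vanish. Then $\tau_1<1$, although every read contains a shard from time 1. A method that waits for entirely fresh reads makes at most one update on this array.

### 2.3 The depth of a delay array

Times $1=t_1<\dots<t_W\le T$ split the steps into *windows* $[t_w,t_{w+1})$, where $t_{W+1}=T+1$. Think of an iterate that moves only at times $t_2,\dots,t_W$. The moves *missed* by shard $i$ at step $t$ are
$$
\mathcal M_t^i=\{w:\ t-d_t^i<t_w\le t\}.
$$
This set is an interval of integers in $\{2,\dots,W\}$.

A *plan* consists of such windows and of nonnegative vectors $a_2,\dots,a_W\in\mathbb R^n$ with $\|a_w\|\le1$. The entry $a_w^i$ represents the length of move $w$ within shard $i$. Step $t$ is *clear* if
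$$
\sum_{i=1}^n\Big(\sum_{w\in\mathcal M_t^i}a_w^i\Big)^2\le1. \tag{2}
$$

For an integer $B\ge1$, a plan is a *$B$-stall* if every window contains fewer than $B$ clear steps apart from its last step. The *depth* $W_B$ of the array is the least number of windows in a $B$-stall. Windows of length one always form a stall, so $W_B\le T$. Also, $W_B$ is non-increasing in $B$.

## 3 The Batched Picky SGD Algorithm

The algorithm holds its iterate fixed until enough reads have landed nearby, and then takes a step of fixed length.

> **Algorithm 1: Batched Picky SGD**
>
> 1. **input:** radius $r$, batch size $B$, number of epochs $K$. Set $z_1=0$.
> 2. **for** $w=1,\dots,K$:
>    - Keep $x_t=z_w$. At each step, **accept** $g_t$ if $\|\hat x_t-z_w\|\le r$.
>    - Once $B$ gradients are accepted, let $\bar g_w$ be their mean and set $z_{w+1}=z_w-r\,\bar g_w/\|\bar g_w\|$, with $0/0=0$.
> 3. **return** a uniformly random one of $z_1,\dots,z_K$.

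For a target accuracy $\epsilon\le\sqrt{\beta F}$ we use
$$
r=\frac{\epsilon}{10\beta},\qquad B=\max\Big\{1,\Big\lceil\frac{16\sigma^2}{\epsilon^2}\Big\rceil\Big\},\qquad K=\Big\lceil\frac{40\beta F}{\epsilon^2}\Big\rceil. \tag{3}
$$

Our first theorem gives the complexity under a moment bound.

**Theorem 1.** *Let $p\ge1$, $\tau\ge1$ and $\kappa=\beta F/\epsilon^2\ge1$, and put*
$$
T_\star=\kappa\Big(\frac{\sigma^2}{\epsilon^2}+\tau\min\{n,\kappa\}^{1/p}\Big).
$$

*(i) If $T\ge CT_\star$ and $\tau_p\le\tau$, then Algorithm 1 with parameters (3) finishes within $T$ steps and has error at most $\epsilon$ on every non-convex instance.*

*(ii) Suppose that $\kappa\ge C$, $T\le cT_\star$, and $m$ is sufficiently large. Then there is an array with $\tau_p\le\tau$ on which every algorithm has error greater than $\epsilon$ for some non-convex instance.*

For $p=1$, the delay term grows from $\tau\kappa$ with one shard to $\tau\kappa^2$ with $\kappa$ shards. Further shards cost nothing.

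The second theorem treats each array separately.

**Theorem 2.** *Fix any delay array, and let*
$$
\epsilon_\star=\min_{B\ge1}\ \max\Big\{\sqrt{\frac{\beta F}{W_B}},\ \frac{\sigma}{\sqrt B}\Big\}.
$$

*(i) If $7\epsilon_\star\le\epsilon\le\sqrt{\beta F}$, then Algorithm 1 with parameters (3) finishes within $T$ steps and has error at most $\epsilon$ on every non-convex instance.*

*(ii) If $m$ is sufficiently large, then every algorithm, even one that knows the array, has error at least $c\,\epsilon_\star/\sqrt{\log(2T)}$ on some non-convex instance.*

When $7\epsilon_\star>\sqrt{\beta F}$, returning the origin already gives error $O(\epsilon_\star)$, because $\|\nabla f(0)\|\le\sqrt{2\beta F}$. The two parts therefore describe the minimax error for all parameter values.

Finally, the same algorithm recovers the form of (1) under random delays, for any number of shards.

**Proposition 3.** *Fix a non-convex instance. Suppose the vectors $(d_t^i)_{i\le n}$, $t=1,2,\dots$, are independent of one another and of the oracle's randomness. Suppose also that every $d_t^i$ is stochastically dominated by one integer random variable $\Delta$ with $\mathbb E\Delta^2\le\tau^2$, where $\tau\ge1$. Then Algorithm 1 with parameters (3) finishes after at most $2K(B+\tau)$ steps in expectation and has error at most $\epsilon$.*

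## 4 Analysis

### 4.1 Upper bounds

We first check that $K$ completed epochs are enough.

**Lemma 4.** *If Algorithm 1 with parameters (3) almost surely completes $K$ epochs, then its error is at most $\epsilon$.*

*Proof.* Let $e_w=\bar g_w-\nabla f(z_w)$. Given the array and the history before epoch $w$, the accepted steps of that epoch and their reads are determined. Each accepted read lies within distance $r$ of $z_w$, so $\mathbb E\|e_w\|\le\beta r+\sigma/\sqrt B$.

We have $\langle\nabla f(z_w),\bar g_w/\|\bar g_w\|\rangle\ge\|\nabla f(z_w)\|-2\|e_w\|$. Smoothness then gives
$$
f(z_{w+1})\le f(z_w)-r\|\nabla f(z_w)\|+2r\|e_w\|+\tfrac12\beta r^2.
$$
Summing over the epochs,
$$
\frac1K\sum_{w=1}^K\mathbb E\|\nabla f(z_w)\|\le\frac{F}{rK}+\frac52\beta r+\frac{2\sigma}{\sqrt B}\le\frac\epsilon4+\frac\epsilon4+\frac\epsilon2. \qquad\square
$$

The depth guarantees that the epochs are completed.

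**Lemma 5.** *If $W_B>K$, then every run of Algorithm 1 completes $K$ epochs within $T$ steps.*

*Proof.* Otherwise the epochs of some run split all $T$ steps into at most $K$ windows. Set $a_w^i=\|z_w^i-z_{w-1}^i\|/r$, so that $\|a_w\|\le1$. By the triangle inequality within each shard, $\|\hat x_t-x_t\|^2/r^2$ is at most the left side of (2). Every clear step is therefore accepted.

An epoch has fewer than $B$ accepted steps before its last step. The plan is thus a $B$-stall, which contradicts $W_B>K$. $\square$

To bound the depth, we isolate the steps that closely follow a burst of moves. Given $L>0$, call step $t$ *calm* if, for every integer $d\ge1$, at most $d/L$ of the times $t_2,\dots,t_W$ lie in $(t-d,t]$. Then
$$
\#\{t:\ t\text{ is not calm}\}\le WL. \tag{4}
$$
This is the usual covering argument for a one-sided maximal function. Take the last non-calm step and an interval $(t-d,t]$ that violates the condition, and repeat to the left of that interval. The resulting intervals are disjoint and cover all non-calm steps. Each has length less than $L$ times the number of moves it contains.

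**Lemma 6.** *If $\tau_p\le\tau$, then $W=W_B$ satisfies $T\le2W\big(B+2\tau\min\{n,W\}^{1/p}\big)$.*

*Proof.* Take a $B$-stall with $W$ windows, and set
$$
\mu_i=\min\Big\{1,\sum_w(a_w^i)^2\Big\},\qquad L=\tau\big(2\min\{n,W\}\big)^{1/p}.
$$
Note that $\sum_i\mu_i\le\min\{n,W\}$.

Every step that is not clear satisfies $\sum_i\mu_i|\mathcal M_t^i|\ge1$. This is immediate if a shard with $\mu_i=1$ misses a move. Otherwise it follows from Cauchy–Schwarz applied to the left side of (2).

At a calm step we have $|\mathcal M_t^i|\le d_t^i/L$. Since the left side is an integer, also $|\mathcal M_t^i|\le(d_t^i/L)^p$. The number of calm steps that are not clear is therefore at most
$$
\sum_i\mu_i\sum_t(d_t^i/L)^p\le\min\{n,W\}\,T\,(\tau/L)^p=T/2.
$$
At most $WB$ steps are clear. Together with (4), this gives $T\le WB+WL+T/2$, and the lemma follows. $\square$

### 4.2 Lower bounds

We construct a function whose minimizer can only be found through a sequence of hidden jumps. A jump of length $b\ge1$ uses $O(b)$ of the initial function value. The next jump is revealed only by a read that reproduces *all* earlier jumps up to a constant total error.

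Fix an array, windows starting at $t_1,\dots,t_W$, and nonnegative vectors $v_2,\dots,v_W\in\mathbb R^n$ of arbitrary norm. Call step $t$ *blocked* if
$$
\sum_i\sum_{w\in\mathcal M_t^i}(v_w^i)^2\ge1. \tag{5}
$$

**Lemma 7.** *Suppose every window has fewer than $B$ unblocked steps apart from its last step. Let $\Lambda=1$ if $B=1$, and $\Lambda=\lceil\log_2W\rceil+3$ otherwise. Put $Z=W\Lambda+\sum_w\|v_w\|$. If $m$ is sufficiently large, then every algorithm, even one that knows the array, has error at least*
$$
c\min\Big\{\sqrt{\frac{\beta F}{Z}},\ \frac{\sigma}{\sqrt{B-1}}\Big\}
$$
*on some non-convex instance. For $B=1$ the second term is omitted and the oracle is exact.*

*Proof.* **The chain.** Let $N=W\Lambda+1$, and let $\mathbf e$ be the first standard basis vector of $\mathbb R^n$. Define targets $\pi_1,\dots,\pi_N\in\mathbb R^n$ by
$$
\pi_{(w-1)\Lambda}=2v_w+3\mathbf e\quad(2\le w\le W),
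$$
and $\pi_k=3\mathbf e$ for all other $k$. Write $b_k=\|\pi_k\|\ge3$. For $y=(y_1,\dots,y_N)\in(\mathbb R^n)^N$, let $\delta_k=\|y_k-\pi_k\|$.

We use three scalar functions.

- $\Gamma$ is a fixed $C^\infty$ non-increasing function, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$.
- $\omega(s)=(s-1)\Gamma(2|s|)$. It is nonpositive, vanishes for $|s|\ge1$, and equals $s-1$ for $|s|\le\frac12$.
- $H(s)=s^2/2$ for $0\le s\le1$, and $H(s)=s-\frac12$ for $s\ge1$.

Let $h=h_0+h_1$, where
$$
h_0(y)=\sum_{k=1}^N\big[H(\delta_k)-\omega(\delta_k-b_k)\big],\qquad
h_1(y)=\sum_{k=1}^N\Gamma\Big(\sum_{l<k}\delta_l^2\Big)\,\omega(\delta_k-b_k).
$$
This function has the following properties.

(a) If $\|y_k\|\le\frac12$, then the $k$-th term of $h_0$ equals the constant $b_k+\frac12$. Since $\omega\le0$, we also have $h\ge0$ and $h(0)\le7Z$.

(b) The function $h$ is $C$-smooth, and both $|h_1|$ and $\|\nabla h_1\|$ are at most $C$. Indeed, $h_0$ is a sum of $C$-smooth functions of separate variables. The $k$-th term of $h_1$ is supported where $\sum_{l<k}\delta_l^2\le2$ and $\delta_k\ge2$. These sets are pairwise disjoint, and on each of them the term has value, gradient and Hessian bounded by $C$.

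(c) If $\sum_k\delta_k^2>1$, then $\|\nabla h(y)\|\ge1$. To see this, let $j$ be the first index with $\sum_{l\le j}\delta_l^2>1$. For $l\le j$, the factor $\Gamma$ in the $l$-th term of $h_1$ equals 1. Using $\Gamma'\le0$ and $\omega\le0$,
$$
\frac{\partial h}{\partial\delta_l}=H'(\delta_l)+2\delta_l\sum_{k>l}\Gamma'\Big(\sum_{l'<k}\delta_{l'}^2\Big)\omega(\delta_k-b_k)\ge\min\{\delta_l,1\}.
$$
Hence $\|\nabla h\|^2\ge\sum_{l\le j}\min\{\delta_l,1\}^2\ge1$.

(d) There is a finite $G$, depending only on the targets, with $\|\nabla h(y)\|\le G$ and $\langle\nabla h(y),y\rangle\ge-G$ for all $y$. This holds because each $\partial h/\partial\delta_k$ is bounded, and equals 1 when $\delta_k>b_k+1$.

**The instance.** Independently for each shard $i$, draw uniformly random orthonormal vectors $u_1^i,\dots,u_N^i\in\mathbb R^m$. Define $y(x)$ by $y_k^i=\langle u_k^i,x^i\rangle$, and let
$$
f(x)=\Gamma(\|x\|/R)\,h(y(x))+\tfrac12\big(\|x\|-R/2\big)_+^2.
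$$
We take $R$ sufficiently large in terms of $G$ and $Z$. Then $f\ge0$ and $f(0)\le7Z$. Moreover $f$ is $C$-smooth, since the cutoff adds only $O(G/R+Z/R^2)$ to the smoothness constant. We claim that
$$
\|\nabla f(x)\|\ge\tfrac14\quad\text{unless}\quad \|x\|\le R\ \text{ and }\ \sum_k\delta_k^2\le1. \tag{6}
$$

- For $\|x\|\le(R+1)/2$, this follows from (c), as the second term of $f$ has gradient norm at most $\frac12$.
- For $(R+1)/2\le\|x\|\le R$, property (d) shows that the radial derivative is at least $\frac12-2G/R$.
- For $\|x\|\ge R$, the second term has gradient norm at least $R/2$, and the first has gradient norm $O(G+Z/R)$.

The oracle draws $\xi\sim\mathrm{Bernoulli}(1/B)$ and returns
$$
g(x)=\nabla f(x)+(B\xi-1)\,\nabla\big[\Gamma(\|x\|/R)\,h_1(y(x))\big].
$$
It is unbiased, and by (b) its variance is at most $C(B-1)$. When $\xi=0$, it does not involve $h_1$.

**An idealized run.** Let $\xi_t$ be the coin used at step $t$. For $t$ in window $w$, define
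$$
J_t=(w-1)\Lambda+\#\{s\in[t_w,t):\ s\text{ is unblocked and }\xi_s=1\},
$$
and put $J_{T+1}=W\Lambda$.

Consider the event that $J_t<w\Lambda$ throughout every window $w$. For $B=1$ it always holds. For $B>1$ it fails with probability at most $W\binom{B-1}{\Lambda}B^{-\Lambda}\le W/\Lambda!\le\frac14$. Fix coins for which it holds, so that $J_t$ is non-decreasing. Fix also the algorithm's internal randomness.

Let $g^{[J]}$ be the oracle obtained as follows: for each $k>J$, replace the $k$-th term of $h_0$ by $b_k+\frac12$ and delete the $k$-th term of $h_1$. In the *ideal run*, step $t$ is answered by $g^{[J_{t+1}]}$. Write $x_{T+1}$ for the output.

In this run, $x_t$ depends only on the vectors $u_k^i$ with $k\le J_t$. Given those, each remaining $u_k^i$ is uniform on the unit sphere of a subspace of dimension at least $m-N$. For large $m$, Chebyshev's inequality and a union bound show that, with probability at least $\frac23$,
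$$
|\langle u_k^i,x_t^i\rangle|\le\frac{\|x_t^i\|}{8R\sqrt N}\qquad\text{for all }t\le T+1,\ i\le n,\ k>J_t. \tag{7}
$$

**The ideal run is the real run.** Assume (7). We check that $g(\hat x_t)=g^{[J_{t+1}]}(\hat x_t)$ at every step.

If $\|\hat x_t\|\ge2R$, the cutoff and its gradient vanish and there is nothing to prove. Otherwise let $y=y(\hat x_t)$, and call a pair $(k,i)$ *unseen* if $k>J_{t-d_t^i}$. By (7), the unseen entries of $y$ have total norm at most $\frac14$.

All pairs with $k>J_t$ are unseen. By (a), the corresponding terms of $h_0$ are locally constant. Also $\delta_{J_t+1}>2$, so the terms of $h_1$ with $k\ge J_t+2$ vanish locally. It remains to consider term $J_t+1$ of $h_1$.

If $J_{t+1}>J_t$, both oracles include this term. If $\xi_t=0$, neither uses it. In the remaining case, step $t$ is blocked. For each $w\in\mathcal M_t^i$ we have
$$
J_{t-d_t^i}<(w-1)\Lambda\le J_t,
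$$
so the pair $((w-1)\Lambda,i)$ is unseen. Its target entry is at least $2v_w^i$. By (5) and the triangle inequality,
$$
\sum_{l\le J_t}\delta_l^2\ge\big(2-\tfrac14\big)^2>2.
$$
The term therefore vanishes locally in this case too. By induction on $t$, the two runs coincide.

**The error.** If $\|x_{T+1}\|\le R$, then (7) gives $\|y_N\|\le\frac14$ at the output, and hence $\delta_N>1$. By (6), the output has gradient norm at least $\frac14$ with probability at least $\frac12$. Averaging over the $u_k^i$ gives a fixed instance with error at least $\frac18$.

Finally, let $C_0$ be the smoothness constant of $f$. Replace $f$ by $(C_0\gamma^2/\beta)\,f(\beta x/(C_0\gamma))$ and rescale the oracle accordingly. The result is $\beta$-smooth, with initial value at most $C\gamma^2Z/\beta$, variance at most $C\gamma^2(B-1)$, and error at least $\gamma/8$. Taking $\gamma$ as large as the bounds $F$ and $\sigma^2$ permit proves the lemma. $\square$

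In (2) the missed lengths are added before squaring, and in (5) they are squared first. A dyadic grouping of the moves converts one condition into the other.

**Lemma 8.** *For every plan with $W$ windows there are nonnegative vectors $v_2,\dots,v_W$ with $\sum_w\|v_w\|\le2W(1+\log_2W)$ such that every step that is not clear is blocked.*

*Proof.* Let $\ell(w)$ be the largest power of two dividing $w$, and set
$$
v_w=\sum_{w':\,|w'-w|<\ell(w)}a_{w'}.
$$
Then $\|v_w\|\le2\ell(w)$. Each value $\ell$ occurs for at most $W/\ell$ indices, which gives the bound on the sum.

If $\mathcal M_t^i$ is nonempty, choose $w\in\mathcal M_t^i$ with $\ell(w)$ largest. The numbers $w\pm\ell(w)$ are divisible by $2\ell(w)$, so neither belongs to the interval $\mathcal M_t^i$. Hence $v_w^i\ge\sum_{w'\in\mathcal M_t^i}a_{w'}^i$. The left side of (5) is therefore at least the left side of (2). $\square$

### 4.3 Concluding the proofs

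*Proof of Theorem 1.* (i) For a suitable $C$, the assumption gives $T>2K(B+2\tau\min\{n,K\}^{1/p})$. Then $W_B>K$ by Lemma 6, and Lemmas 4 and 5 apply.

(ii) It suffices to treat the two terms of $T_\star$ separately. For the first, take all delays to be zero and use Theorem 3 of Arjevani et al. (2023). It states that, for $\kappa\ge C$ and in sufficiently high dimension, every randomized algorithm needs at least $c\beta F\sigma^2/\epsilon^4$ oracle calls to guarantee $\mathbb E\|\nabla f(x_{\rm out})\|\le\epsilon$.

For the second, let $q=\lfloor c_1\kappa\rfloor\ge1$ for a small constant $c_1$, and suppose $T\le\frac12\tau q\min\{n,q\}^{1/p}$. Let the first window be $\{1\}$. Split the other steps into at most $q$ windows of length at most $\lceil T/q\rceil$, and assign these windows to the shards cyclically.

If window $w$ is assigned to shard $i$, set $d_t^i=t-t_w+1$ at each of its steps except the last. Let $v_w$ be the $i$-th standard basis vector. All other delays are zero.

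A window contains at most $T/q$ nonzero delays, each at most $T/q$. Thus
$$
\tau_p^p\le\frac1T\Big\lceil\frac qn\Big\rceil\Big(\frac Tq\Big)^{p+1}\le\frac{2}{\min\{n,q\}}\Big(\frac Tq\Big)^p\le\tau^p.
$$
Every step that does not end a window is blocked. Lemma 7 with $B=1$ and $Z\le3q$ gives error at least $c\sqrt{\beta F/q}$, which exceeds $\epsilon$ when $c_1$ is small. $\square$

*Proof of Theorem 2.* (i) Let $B'$ attain the minimum that defines $\epsilon_\star$. Then $B'\ge49\sigma^2/\epsilon^2$, so the batch size in (3) satisfies $B\le B'$. Hence $W_B\ge W_{B'}\ge49\beta F/\epsilon^2>K$, and Lemmas 4 and 5 apply.

(ii) Now let $B$ be the least integer with $\sqrt{\beta F/W_B}\ge\sigma/\sqrt B$. Then $\epsilon_\star\le\sqrt{\beta F/W_B}$. If $B>1$, using $B-1$ in the definition of $\epsilon_\star$ also gives $\epsilon_\star\le\sigma/\sqrt{B-1}$.

Apply Lemma 8 to a $B$-stall with $W_B$ windows. The hypothesis of Lemma 7 then holds with $Z\le CW_B\log(2T)$, which proves the claim. $\square$

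*Proof of Proposition 3.* Define windows and vectors $a_w$ from the run, as in Lemma 5, and take $L=2\tau$. Whether step $t$ is calm is determined before its delays are drawn. At a calm step, conditionally on the past, stochastic domination gives
$$
\mathbb E\|\hat x_t-x_t\|^2\le r^2\,\mathbb E_\Delta\Big\|\sum_{w:\ t-\Delta<t_w\le t}a_w\Big\|^2\le r^2\,\mathbb E(\Delta/L)^2\le r^2/4.
$$
A calm step is therefore accepted with probability at least $\frac34$. At most $KB$ steps are accepted in total, so the expected number of calm steps is at most $\frac43KB$. By (4), at most $2\tau K$ steps are not calm. The error bound follows from Lemma 4, applied conditionally on the delays. $\square$

## 5 The Convex Case

For convex objectives, the amount of momentum must balance two effects. More momentum produces a smoother trajectory, on which mixed reads stay closer to the iterate. It also amplifies the errors that remain. The parameter $\theta$ below sets this balance.

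> **Algorithm 2: Intermediate momentum with running extremes**
>
> 1. **input:** number of epochs $K$, batch size $L$, learning rate $\eta$.
> 2. Set $\theta=K^{-1/2}$, $A_j=(j+3\sqrt K)^3$, $\alpha_j=A_j-A_{j-1}$, and $s_0=z_0=\bar z_0=0$.
> 3. **for** $j=1,\dots,K$:
>    - Keep $x_t=y_j:=(1-\theta)\bar z_{j-1}+\theta z_{j-1}$ for $2L$ steps. Let $\bar g_j$ be the mean of the last $L$ gradients received.
>    - Set $s_j=s_{j-1}-\eta\alpha_j\bar g_j$.
>    - Set $z_j=3s_j-\max_{0\le l\le j}s_l-\min_{0\le l\le j}s_l$, coordinate by coordinate.
>    - Set $\bar z_j=(A_{j-1}\bar z_{j-1}+\alpha_jz_j)/A_j$.
> 4. **return** $\bar z_K$.

**Theorem 9.** *Let $\tau\ge1$.*

*(i) Suppose $\tau_1\le\tau$ and $T\ge16\tau K^2$. Run Algorithm 2 with*
$$
L=\Big\lfloor\frac T{2K}\Big\rfloor,\qquad\eta=\min\Big\{\frac1{30000\,\beta K^{3/2}},\ \frac{D\sqrt L}{\sigma K^{5/2}}\Big\}.
$$
*Its error on every convex instance is at most $C\big(\beta D^2/K^{3/2}+\sigma D/\sqrt T\big)$.*

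*(ii) Suppose $n$ is sufficiently large. For every algorithm that learns the delays only as the steps occur, there are a convex instance and an array with $\tau_1\le\tau$ on which its error is at least*
$$
c\min\Big\{\beta D^2,\ \ \beta D^2\Big(\frac\tau T\Big)^{3/4}+\frac{\sigma D}{\sqrt T}\Big\}.
$$

Part (i) with $K=\lfloor\sqrt{T/(16\tau)}\rfloor$ matches part (ii), except where the bound is of order $\beta D^2$ and returning the origin suffices. For $\epsilon\le c\beta D^2$, the optimal dimension-free number of steps is therefore
$$
\Theta\Big(\frac{\sigma^2D^2}{\epsilon^2}+\tau\Big(\frac{\beta D^2}{\epsilon}\Big)^{4/3}\Big).
$$
Given a target $\epsilon$, one can take $K$ of order $(\beta D^2/\epsilon)^{2/3}$ without knowing $\tau$. Algorithm 2 never inspects the reads or the delays. We do not determine the convex rate for small numbers of shards.

### 5.1 Upper bound

Different coordinates may be read at different times. We must therefore control the sum over coordinates of their largest squared excursions, which can far exceed the largest squared norm of an iterate. The running extremes in Algorithm 2 serve this purpose.

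In this subsection $i$ indexes single coordinates, each inheriting the delays of its shard. Let
$$
P^i=\max_{j\le K}(s_j^i)^2,\qquad Q^i=\sum_{j=1}^K(s_j^i-s_{j-1}^i)^2,\qquad P=\sum_iP^i,\qquad Q=\sum_iQ^i.
$$

**Lemma 10.** *We have $|z_j^i|\le4\sqrt{P^i}$ and $|z_j^i-z_{j-1}^i|\le3|s_j^i-s_{j-1}^i|$. Moreover,*
$$
\eta\sum_{j=1}^K\alpha_j\langle\bar g_j,z_j-x_\star\rangle\le\tfrac12D^2-Q-\tfrac14P.
$$

*Proof.* Fix a coordinate and omit its index from $s_j$ and $z_j$. Write $\Delta_j=s_j-s_{j-1}$, and let $M_j$ and $m_j$ be the running maximum and minimum. The first bound follows from $|M_j+m_j|\le\sqrt{P^i}$. The second holds because the increment of $M_j+m_j$ lies between 0 and $\Delta_j$.

Put $\Psi_j=M_js_j-M_j^2/2$. If $M_j=M_{j-1}$, then $\Psi_j-\Psi_{j-1}=M_j\Delta_j$. Otherwise $M_j=s_j$ and $\Delta_j>0$, and the inequality $\Psi_{j-1}\le s_{j-1}^2/2$ gives $\Psi_j-\Psi_{j-1}\ge M_j\Delta_j-\Delta_j^2/2$.

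The same argument applies to the minimum, where the extra term arises only when $\Delta_j<0$. Summing both,
$$
\sum_j(M_j+m_j)\Delta_j\le(M_K+m_K)s_K-\tfrac12(M_K^2+m_K^2)+\tfrac12Q^i\le s_K^2-\tfrac14P^i+\tfrac12Q^i.
$$
The last step uses $M_K^2+m_K^2\ge P^i$ and $\sqrt{P^i}\,|s_K|\le s_K^2+P^i/4$.

Since $\sum_js_j\Delta_j=\frac12(s_K^2+Q^i)$, we obtain $\sum_jz_j\Delta_j\ge\frac12s_K^2+Q^i+\frac14P^i$. Hence
$$
\sum_j(x_\star^i-z_j)\Delta_j\le\tfrac12(x_\star^i)^2-Q^i-\tfrac14P^i.
$$
Substitute $\Delta_j=-\eta\alpha_j\bar g_j^i$ and sum over the coordinates. $\square$

The two negative terms in Lemma 10 will pay for the errors in the reads. Let $I_j$ be the set of the last $L$ steps of epoch $j$, and define
$$
\rho_j^2=\frac1L\sum_{t\in I_j}\|\hat x_t-y_j\|^2.
$$
Under the assumptions of Theorem 9(i),
$$
L\ge\frac T{4K},\qquad L^2\ge\tau T,\qquad\alpha_j\le3(j+3\sqrt K)^2\le48K^2,\qquad\frac{\alpha_j}{A_j}\le\theta. \tag{8}
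$$

**Lemma 11.** *On every run, $\sum_j\alpha_j\rho_j^2\le6144\,K(P+Q)$.*

*Proof.* Let $0\le q<j$. By Lemma 10 and Cauchy–Schwarz,
$$
(z_{j-1}^i-z_{j-1-q}^i)^2\le9qQ^i.
$$
Next, $\bar z_{j-1}$ is a convex combination of $\bar z_{j-1-q}$ and of later points $z_l$. The later points have total weight
$$
\lambda=1-\frac{A_{j-1-q}}{A_{j-1}}\le\frac{3q}{j-1+3\sqrt K}.
$$
Hence $(\bar z_{j-1}^i-\bar z_{j-1-q}^i)^2\le64\lambda^2P^i\le64\lambda P^i$.

By (8), $\alpha_j\lambda\le48Kq$ and $\alpha_j\theta^2\le48K$. Therefore
$$
\alpha_j(y_j^i-y_{j-q}^i)^2\le6144\,KqP^i+864\,KqQ^i.
$$

If a step $t\in I_j$ reads coordinate $i$ from epoch $j-q$, then $q\le d_t^i/L$, because $t$ lies in the second half of its epoch. It follows that
$$
\sum_j\alpha_j\rho_j^2\le\frac{6144K}{L^2}\sum_i(P^i+Q^i)\sum_td_t^i\le6144K\,\frac{\tau T}{L^2}\,(P+Q),
$$
and $\tau T\le L^2$. $\square$

*Proof of Theorem 9(i).* Define the affine function
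$$
\ell_j(x)=\frac1L\sum_{t\in I_j}\big[f(\hat x_t)+\langle\nabla f(\hat x_t),x-\hat x_t\rangle\big],
$$
and let $G_j$ be its gradient. Convexity and smoothness give, for every $x$,
$$
\ell_j(x)\le f(x)\le\ell_j(x)+\beta\|x-y_j\|^2+\beta\rho_j^2.
$$
At the point $v_j=(1-\theta)\bar z_{j-1}+\theta z_j$ this yields
$$
f(v_j)\le(1-\theta)f(\bar z_{j-1})+\theta\ell_j(z_j)+\beta\theta^2\|z_j-z_{j-1}\|^2+\beta\rho_j^2.
$$

By (8), $\bar z_j$ is the convex combination of $\bar z_{j-1}$ and $v_j$ that gives $v_j$ weight $\alpha_j/(A_j\theta)$. Also $\ell_j(z_j)\le f(x_\star)+\langle G_j,z_j-x_\star\rangle$. Applying convexity, multiplying by $A_j$ and summing,
$$
A_K\big(f(\bar z_K)-f(x_\star)\big)\le\tfrac12A_0\beta D^2+\sum_j\alpha_j\langle G_j,z_j-x_\star\rangle+\beta\sum_j\alpha_j\Big(\theta\|z_j-z_{j-1}\|^2+\frac{\rho_j^2}{\theta}\Big). \tag{9}
$$
By (8) and Lemmas 10 and 11, the last term is at most $(432+6144)\,\beta K^{3/2}(P+Q)$. By the choice of $\eta$, this is at most $(P+Q)/(4\eta)$.

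Let $\xi_j=\bar g_j-G_j$. The reads of epoch $j$ are determined when the epoch starts, so $\xi_j$ has conditional mean zero and $\mathbb E\|\xi_j\|^2\le\sigma^2/L$. In particular, $\mathbb E\langle\xi_j,z_{j-1}-x_\star\rangle=0$. Furthermore,
$$
\alpha_j|\langle\xi_j,z_j-z_{j-1}\rangle|\le\frac{\|s_j-s_{j-1}\|^2}{2\eta}+\frac92\eta\alpha_j^2\|\xi_j\|^2.
$$
Together with Lemma 10, these facts give
$$
\mathbb E\sum_j\alpha_j\langle G_j,z_j-x_\star\rangle\le\frac{D^2}{2\eta}+\frac{C\eta K^5\sigma^2}{L}-\frac{\mathbb E(P+Q)}{4\eta}.
$$

The terms involving $P+Q$ cancel in (9). Since $A_0=27K^{3/2}$ and $A_K\ge K^3$,
$$
\mathbb Ef(\bar z_K)-f(x_\star)\le C\Big(\frac{\beta D^2}{K^{3/2}}+\frac{D^2}{\eta K^3}+\frac{\eta K^2\sigma^2}{L}\Big)\le C\Big(\frac{\beta D^2}{K^{3/2}}+\frac{\sigma D}{\sqrt{KL}}\Big).
$$
Finally, $KL\ge T/4$. $\square$

### 5.2 Lower bound

With $K\approx\sqrt{T/\tau}$, the adversary can afford two kinds of delay. It can freeze a different block of coordinates in each of $K$ windows. It can also return a fraction of order $1/K^2$ of the coordinates to their initial values in every read.

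The second operation shifts the read by about $D/K$, in a direction the algorithm cannot predict. We align this direction with one piece of a maximum of linear functions. That piece then hides all later pieces, even after smoothing at radius of order $D/K$.

**Lemma 12.** *In the setting of Theorem 9(ii), some convex instance with an exact oracle and some array with $\tau_1\le\tau$ force error at least $c\beta D^2\min\{1,(\tau/T)^{3/4}\}$.*

*Proof.* We use one coordinate from each shard that we need, and the objective ignores all other coordinates. Let $K=\lceil\sqrt{3T/\tau}\rceil$, and let $\mu$ be a large integer.

**Hidden vectors.** There are $K+1$ *blocks* of $\mu$ coordinates each. Block $j$ carries an independent, uniformly random unit vector $u_j$.

There are also $M=400K^2\mu$ *probe coordinates*. Among them, and independently of the $u_j$, choose uniformly random disjoint sets $S_q^+,S_q^-$ of size $\mu$, for $q=1,\dots,K^2$. Let
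$$
e_q=\frac{\mathbf 1_{S_q^+}-\mathbf 1_{S_q^-}}{\sqrt\mu},\qquad o=\frac{\mathbf 1_{\rm probes}}{\sqrt M},\qquad j(q)=\lceil q/K\rceil.
$$

**The delays.** Assign step $t$ to *round* $q=\lceil tK^2/T\rceil$ and to *window* $j(q)=\lceil tK/T\rceil$. Some rounds or windows may be empty. A step in round $q$ reads:

- the coordinates in $S_q^-$ from time 1, where they are zero;
- block $j(q)$ from the first step of the current window;
- every other coordinate from the first step of the current round.

All reads within a round are identical.

A round has at most $s=\lceil T/K^2\rceil$ steps, so the third rule produces delays of at most $s-1\le\tau/3$. A window has at most $\lceil T/K\rceil$ steps, so the second rule contributes at most $T^2/K^2\le\tau T/3$ to the total delay of a block coordinate. A probe coordinate has total delay at most $(2s-1)T$, and $2s-1\le\max\{1,3(s-1)\}\le\tau$. Thus $\tau_1\le\tau$ for every choice of the sets.

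**The objective.** Define
$$
\psi(x)=\max\{2-\langle o,x\rangle,\ \|x\|-5\},\qquad\phi_q(x)=\langle e_q-u_{j(q)},x\rangle\quad(q\le K^2),
$$
and $\phi_{K^2+1}(x)=-\langle u_{K+1},x\rangle$. Let $\Phi_q=\max\{\psi,\phi_1,\dots,\phi_q\}$ and $\Phi=\Phi_{K^2+1}$. All of these functions are convex and 2-Lipschitz.

With $\nu=1/(700K)$, let $f$ be the Moreau envelope
$$
f(x)=\min_y\Big\{\Phi(y)+\frac{\|x-y\|^2}{2\nu}\Big\},
$$
and define $f_q$ from $\Phi_q$ in the same way. We use the standard properties of this envelope. It is convex and $1/\nu$-smooth, has the same minimizers as $\Phi$, and satisfies $\Phi-2\nu\le f\le\Phi$. The minimizing $y$ lies within distance $2\nu$ of $x$, and $\nabla f(x)=(x-y)/\nu$.

Put $b=(K+1)^{-1/2}$. At the point $3o+b\sum_ju_j$, every $\phi_q$ equals $-b$ and $\psi$ equals $-1$. Hence $\min f\le-b$, and every minimizer has norm at most 5.

**An idealized run.** Fix the algorithm's internal randomness, and answer round $q$ with $\nabla f_q$. Let $\hat x$ be the read of a nonempty round $q$. It is determined by the vectors $u_j$ with $j\le j(q)$, the sets $S_{q'}^\pm$ with $q'<q$, and the set $S_q^-$. Its part in block $j(q)$ was chosen before any answer involved $u_{j(q)}$, so that part is independent of $u_{j(q)}$.

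Let $\Omega$ be the set of probe coordinates outside the sets just listed. Conditionally on the listed data, $S_q^+$ and each later set are uniformly random $\mu$-subsets of $\Omega$. For such a subset $S$, the variable $\mu^{-1/2}\sum_{i\in S}\hat x^i$ has mean
$$
\chi=\frac{\sqrt\mu}{|\Omega|}\sum_{i\in\Omega}\hat x^i
$$
and variance at most $\|\hat x\|^2/|\Omega|$. Likewise, for $j\ge j(q)$ and given block $j$ of $\hat x$, the second moment of $\langle u_j,\hat x\rangle$ is $1/\mu$ times the squared norm of that block.

Let $\zeta=1/(2000K)$. For large $\mu$, Chebyshev's inequality and a union bound show that, with probability at least $\frac12$, every nonempty round satisfies
$$
\begin{aligned}
|\langle u_j,\hat x\rangle|&\le\zeta\|\hat x\|\quad(j\ge j(q)),\\
|\langle e_{q'},\hat x\rangle|&\le\zeta\|\hat x\|\quad(q<q'\le K^2),\\
|\langle e_q,\hat x\rangle-\chi|&\le\zeta\|\hat x\|,
\end{aligned} \tag{10}
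$$
and the output satisfies $|\langle u_{K+1},x_{\rm out}\rangle|\le\zeta\|x_{\rm out}\|$. The third line of (10) uses that $\hat x$ vanishes on $S_q^-$. Assume this event from now on.

**Later pieces stay hidden.** By (10), $\phi_{q'}(\hat x)\le2\zeta\|\hat x\|$ for every $q'>q$. We claim that
$$
\Phi_q(\hat x)\ge2\zeta\|\hat x\|+\frac1{80K}. \tag{11}
$$
If $\|\hat x\|\ge6$, then $\psi(\hat x)\ge\|\hat x\|/6$, which suffices. If $\|\hat x\|<6$ and $\langle o,\hat x\rangle\le1$, then $\psi(\hat x)\ge1$, which also suffices.

In the remaining case, $\|\hat x\|<6$ and $\langle o,\hat x\rangle>1$. At most $2K^2\mu=M/200$ probe coordinates lie outside $\Omega$, so Cauchy–Schwarz gives
$$
\sum_{i\in\Omega}\hat x^i\ge\sqrt M-6\sqrt{M/200}\ge\tfrac12\sqrt M.
$$
Thus $\chi\ge\frac12\sqrt{\mu/M}=1/(40K)$. By (10), $\phi_q(\hat x)\ge1/(40K)-12\zeta$. Since $1/(40K)-24\zeta\ge1/(80K)$, the claim follows.

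By (11) and the Lipschitz bounds, $\Phi=\Phi_q$ on the ball of radius $1/(320K)>2\nu$ around $\hat x$. The two envelopes therefore have the same minimizing point at $\hat x$, and $\nabla f(\hat x)=\nabla f_q(\hat x)$. By induction on the rounds, the ideal run coincides with the real run.

**The error.** At the output,
$$
\Phi(x_{\rm out})\ge\max\{-\zeta\|x_{\rm out}\|,\ \|x_{\rm out}\|-5\}\ge-5\zeta.
$$
So, with probability at least $\frac12$,
$$
f(x_{\rm out})-\min f\ge b-5\zeta-2\nu\ge\frac1{2\sqrt K}.
$$

The rescaled function $\frac{\beta D^2\nu}{25}f(5x/D)$ is convex and $\beta$-smooth, and has a minimizer of norm at most $D$. The expected error on it is at least $c\beta D^2K^{-3/2}$. Averaging over the hidden vectors and sets gives one fixed function and one fixed array with this error. $\square$

### 5.3 Concluding the proof

*Proof of Theorem 9(ii).* Lemma 12 supplies the delay term. The noise term is the classical statistical bound (Nemirovski and Yudin, 1983), which holds with zero delays.

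To recall it, let $\lambda=\min\{\beta,\sigma/(D\sqrt T)\}$ and fix a unit vector $e$. Consider the two functions $\frac\lambda2\|x\mp De\|^2$, with Gaussian gradient noise of variance $\sigma^2$ along $e$. The two transcripts have Kullback–Leibler divergence at most $2T\lambda^2D^2/\sigma^2\le2$. On one of the functions, the algorithm therefore returns a point on the wrong side of the hyperplane $e^\perp$ with constant probability. Its error is then at least $c\lambda D^2$.

The larger of the two lower bounds is at least half their sum, which proves the theorem. $\square$
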